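# Cognitive Action Laws: Linear Stability Decides Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betti, Gori and Melacci derived fourth-order laws of learning from an action that admits a minimum, and checked their stability on null input with the Routh–Hurwitz test. We prove that this linear test decides the nonlinear problem. In every dimension and from all Cauchy data, the gradient tends to zero on every $L$-smooth potential bounded below, convex or not, exactly when $L$ passes the test. Four is the only order at which minimality of the action permits stability and guarantees this conclusion.

The result follows from a theorem on gradient laws of any order, with or without delay. The linear test is exact whenever the free modes have damping ratio at least $1/\sqrt2$, and this constant cannot be lowered. Thus Kalman's conjecture, which fails in general from order four on, holds for this class in a multidimensional and nonconvex form. We also find the sharp bound for arbitrary averaging of past gradients and the exact step size for nonconvex delayed gradient descent. Finally, we show that bounded trajectories of the fourth-order laws that keep moving must straddle the edge of stability.

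## 1 Introduction

Betti, Gori and Melacci [1] ask whether learning can obey a law that comes from a true minimum principle and can also be run forward in time. They argue that minimality and stability together require equations of order at least four, which they call Cognitive Action Laws (CAL). Their stability analysis concerns null input, where the equations are linear. It leaves open whether the laws converge once a neural potential is switched on.

There is reason for doubt. The mechanical energy of a higher-order Lagrangian is unbounded below, so the usual dissipation argument is unavailable. The inference from stable linearizations to global convergence is Kalman's conjecture [2]. For a scalar nonlinearity it holds up to order three and fails at order four [3,4]; see [5] for its history. In discrete time the same inference already fails for the heavy ball method on a strongly convex function [6].

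This paper shows that minimality makes the inference valid at order four, even for nonconvex potentials in any dimension (Theorem 1). No other order has this property (Theorem 2). The reason is a general theorem on well-damped laws of arbitrary order (Theorem 3).

The closest earlier result known to us is Trukhan's [7], which shows that the linear test is exact for certain single-loop chains with one scalar sector nonlinearity. Frequency criteria that combine an energy balance with a slope bound, and allow many equilibria, go back to Popov, Yakubovich and Leonov [8]. Our Proposition 2 is a criterion of that kind. The new point is that it *loses nothing*, at any order. This comes from a tangent-line inequality for real-rooted polynomials (Lemma 2).

We obtain two further sharp results.

- If past gradients are averaged with mean delay $\tau$, the condition $L\tau<\pi/2$ is known for scalar linear equations [9], and general comparison arguments give $L\tau<1$ [10]. Theorem 4 reaches $\pi/2$ for nonconvex potentials, with a different memory for each weight.
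- For gradient descent with delay $d$, the standard nonconvex condition, which also covers variable delays, is $\eta L<2/(2d+1)$ [11]. Theorem 5 shows that for a fixed delay the true threshold is the linear one of Levin and May [12].

## 2 Cognitive action

Let $\theta>0$ and let $(a_{ij})$ be a real symmetric $r\times r$ matrix. For weights $q(t)\in\mathbb R^n$, consider

$$\Gamma(q)=\int_0^T e^{\theta t}\Big(\frac12\sum_{i,j=1}^r a_{ij}\,q^{(i)}\cdot q^{(j)}+V(q,t)\Big)dt .$$

In [1], $V=\frac k2|q|^2+U(q,u(t))$, where $u$ is the input. We call the action *minimal* if $(a_{ij})$ is positive semidefinite and $a_{rr}>0$. With $D=d/dt$, the Euler–Lagrange equation is

$$P(D)q+\nabla V=0,\qquad P(s)=\sum_{i,j}a_{ij}(-s-\theta)^i s^j. \tag{1}$$

A potential is *$L$-smooth* if it is $C^1$ and bounded below, and its gradient in $q$ is $L$-Lipschitz. Potentials do not depend on time unless we say so, and time-dependent ones are assumed $C^2$. We write $g(t)=\nabla V(q(t),t)$. The *Routh–Hurwitz limit* of a law is

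$$L_*=\sup\{L\ge0:\ \text{all zeros of }P+\lambda\text{ have negative real part for }0<\lambda\le L\}.$$

The CAL is the case $r=2$, $a_{22}=\mu$, $a_{12}=\gamma$, $a_{11}=\nu$:

$$P(s)=\mu s(s+\theta)(s^2+\theta s+c),\qquad c=\frac{\theta\gamma-\nu}{\mu}. \tag{2}$$

The Routh–Hurwitz conditions [1, Lemma 1] give $L_*=0$ if $c\le0$, and otherwise

$$L_*=\frac{\mu c\,(c+2\theta^2)}4 .$$

The coercivity conditions of [1] imply minimality. By a *minimal CAL* we mean the law of a minimal action with $r=2$ and $c>0$. Evaluating its kinetic form at $(\dot q,\ddot q)=(1,-\theta/2)$ gives $c\le\theta^2/4$. Hence all zeros of (2) are real.

**Theorem 1.** *For a minimal CAL and $L>0$, the following are equivalent.*

1. *$L<L_*$.*
2. *For every $n$, every $L$-smooth potential and all Cauchy data, $g(t)\to0$.*

*In this case $g\in L^2(0,\infty)$ and $\dot q,\ddot q,q^{(3)}\to0$. If $V$ is also real analytic and coercive, then $q(t)$ converges to a critical point.*

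*Proof.* See Appendix A. ∎

In [1] the derivatives are driven to zero by blanking the input and changing the coefficients. Below $L_*$, with a still input, they vanish in the limit without intervention. On part of the parameter range, the trajectories are also global minimizers between their endpoints.

**Proposition 1.** *Take a minimal CAL with $c\le\theta^2/13$, and an $L$-smooth potential, possibly time-dependent, with $L<L_*$. Every solution is the unique minimizer of $\Gamma$ among $H^2$ paths with the same $q$ and $\dot q$ at $0$ and $T$.*

*Proof.* For $w\in C_c^\infty(0,T)$, put $\tilde w=e^{\theta t/2}w$. The first variation vanishes, so

$$2\big(\Gamma(q+w)-\Gamma(q)\big)\ge\int\big(\tilde w\cdot P(D-\theta/2)\tilde w-L|\tilde w|^2\big)dt .$$

With $Y=\omega^2+\theta^2/4$,

$$P(i\omega-\theta/2)=\mu Y(Y-c)\ge\mu\theta^2(\theta^2-4c)/16\ge L_*.$$

By Plancherel's theorem, the integral is at least $(L_*-L)\int|\tilde w|^2$. This bound extends to $w\in H_0^2$ by density. ∎

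**Theorem 2.**

1. *If $r$ is odd, every minimal action has $L_*=0$.*
2. *For every even $r\ge4$, there are a minimal action with $L_*\ge6$ and a smooth potential on $\mathbb R^4$ with $3I\preceq\nabla^2V\preceq5I$ for which (1) has a nonconstant periodic solution.*
3. *The same failure occurs for $r=2$ if minimality is dropped.*

*Proof.* See Appendix A. ∎

## 3 Laws with memory

### 3.1 A descent inequality

All our continuous-time laws can be written as

$$\dot q(t)=-\int_{[0,t]}K(ds)\,g(t-s)+f(t). \tag{3}$$

Here $K=\operatorname{diag}(K_1,\dots,K_n)$. Each $K_i$ is a finite signed measure on $[0,\infty)$ with positive total mass and finite first absolute moment. The term $f\in L^2(0,\infty)$ carries the initial data. Put $\hat K_i(\omega)=\int e^{-i\omega s}K_i(ds)$ and $\bar K(s)=K((s,\infty))$.

In this subsection we assume that there are $\Lambda,\beta>0$ such that

$$\omega^2+\beta\operatorname{Re}\hat K_i(\omega)\ge\Lambda^2|\hat K_i(\omega)|^2\qquad\text{for all }i\text{ and }\omega. \tag{4}$$

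**Lemma 1.** *For any $g\in H^1(-\infty,T)$ and $v=-K*g$,*

$$\Lambda^2\int_{-\infty}^T|v|^2\le\int_{-\infty}^T\big(|\dot g|^2-\beta\,g\cdot v\big)+\frac{\beta}{2\Lambda}|g(T)|^2 .$$

*Proof.* Let $a=\beta/(2\Lambda)$, and extend $g$ by $g(T)e^{-a(t-T)}$ for $t>T$. This does not change $v$ before $T$. By Plancherel's theorem and (4), the function $|\dot g|^2-\beta g\cdot v-\Lambda^2|v|^2$ has nonnegative integral over $\mathbb R$. For $t>T$ it is at most $|\dot g|^2+a^2|g|^2$, whose integral there is $a|g(T)|^2$. ∎

**Proposition 2.** *Let $V$ be $L$-smooth, possibly time-dependent, with $L<\Lambda$. There are $c_1,C>0$, depending only on $K,L,\Lambda,\beta$, such that every solution of (3) satisfies*

$$c_1\int_0^T\big(|\dot q|^2+|g|^2+|\dot g|^2\big)\le V_0-\Big(V_T-\frac{|g(T)|^2}{2\Lambda}\Big)+\int_0^T\partial_tV+CZ^2. \tag{5}$$

*Here $V_t=V(q(t),t)$ and $Z^2=|g(0)|^2+\|f\|_2^2+\int_0^T|\partial_t\nabla V|^2$. The expression in parentheses on the right is at least $\inf V$. In particular, for a static potential, $g\in H^1(0,\infty)$ and $g(t)\to0$.*

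*Proof.* Extend $g$ by $g(0)e^t$ for $t<0$, and put $v=-K*g$. Then $\dot q=v+f_1$ on $(0,\infty)$, with $\|f_1\|_2\le CZ$. Taking norms in $L^2(0,T)$, smoothness gives $\|\dot g\|\le L\|v\|+CZ$. Moreover,

$$\hat K(0)\,g+v=\bar K*\dot g,\qquad \bar K\in L^1, \tag{6}$$

so $\|g\|\le C(\|v\|+Z)$.

On $(0,T)$ we have $-g\cdot v=-\frac{d}{dt}V_t+\partial_tV+g\cdot f_1$. Negative times contribute at most $CZ^2$ in Lemma 1. Therefore

$$\Lambda^2\|v\|^2\le L^2\|v\|^2+CZ(\|v\|+Z)+\beta\Big(V_0-V_T+\frac{|g(T)|^2}{2\Lambda}+\int_0^T\partial_tV\Big).$$

Since $L<\Lambda$, Young's inequality and the preceding norm bounds yield (5). Finally, smoothness gives $V(q-g/\Lambda)\le V(q)-|g|^2/(2\Lambda)$. ∎

It remains to find how large $\Lambda$ can be.

### 3.2 Well-damped laws

A *well-damped law* has the form

$$Q_0(D)\,\dot q(t)=-g(t-\tau),\qquad\tau\ge0,$$

where $Q_0$ is a positive constant times a finite product of factors

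$$1+\tau_js\quad\text{or}\quad1+2\zeta_j\tau_js+\tau_j^2s^2,\qquad\tau_j>0,\quad1/\sqrt2\le\zeta_j\le1 .$$

The Cauchy data are arbitrary, and $g$ has any bounded measurable history on $[-\tau,0)$. We exclude the case $\tau=0$, $\deg Q_0\le1$. It consists of gradient flow and the heavy ball equation, where $L_*=\infty$ and the usual energy argument applies.

Set $Q=e^{\tau s}Q_0$ and $P=sQ$. Variation of constants gives (3), with $\hat K_i(\omega)=1/Q(i\omega)$ and with $K$ and $f$ decaying exponentially.

**Theorem 3.** *Every well-damped law satisfies (4) with $\Lambda=L_*$. Consequently, $g(t)\to0$ for all dimensions, all $L$-smooth potentials and all initial data if and only if $L<L_*$. This equivalence becomes false if $1/\sqrt2$ is replaced by any smaller number.*

*Proof.* See Appendix A. ∎

The algebraic core of the proof is the following inequality.

**Lemma 2.** *Let $M$ be a polynomial with nonnegative coefficients and $M(0)>0$, and put $N(y)=yM(y)$. Let $R$ be a nonconstant polynomial with $R(0)>0$ whose zeros $y_0<y_1<\cdots$ are all simple and positive. Put $\beta=-N'(y_0)/R'(y_0)>0$. Then*

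$$N(y)+\beta R(y)\ge N(y_0) \tag{7}$$

*for $0\le y\le y_2$, where $y_2=\infty$ if $\deg R\le2$. Inequality (7) also holds at every $y>y_2$ for which*

$$|R(y)|\le y_0|R'(y_0)|\,\rho\,(w-1),\qquad w=\sqrt{y/y_0},\quad\rho=\sqrt{M(y)/M(y_0)}. \tag{8}$$

*Proof.* Write $R(y)=R'(y_0)(y-y_0)\Pi(y)$, where $\Pi(y)=\prod_{j\ge1}\frac{y_j-y}{y_j-y_0}$. Since $N$ is convex on $[0,\infty)$,

$$N(y)+\beta R(y)-N(y_0)\ge N'(y_0)(y-y_0)\big(1-\Pi(y)\big).$$

We have $\Pi\ge1$ on $[0,y_0]$ and $\Pi\le1$ on $[y_0,y_2]$. This proves the first claim.

For the second, let $S=y_0M'(y_0)/M(y_0)$. Jensen's inequality, applied to the monomials of $M$, gives $\rho\ge w^S\ge1$. Hence

$$N(y)-N(y_0)=N(y_0)(w^2\rho^2-1)\ge N(y_0)\rho\,(w^{2+S}-1)\ge N(y_0)\rho\,(2+S)(w-1).$$

On the other hand, (8) gives $\beta|R(y)|\le N(y_0)\rho\,(1+S)(w-1)$. ∎

### 3.3 Arbitrary averaging

**Theorem 4.** *Let $K_1,\dots,K_n$ be probability measures on $[0,\infty)$ with means at most $\tau$, and consider*

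$$\dot q_i(t)=-\int g_i(t-s)\,K_i(ds)$$

*with any bounded measurable history of $g$. If $V$ is $L$-smooth and $L\tau<\pi/2$, then $g\in L^2(0,\infty)$ and $g(t)\to0$. The conclusion can fail when $L\tau=\pi/2$.*

*Proof.* See Appendix A. ∎

### 3.4 Discrete time

Let $\mathsf S$ be the forward shift on sequences, and consider

$$Q(\mathsf S)(q_{t+1}-q_t)=-\nabla V(q_t),\qquad Q(z)=\frac1\eta\prod_{j=1}^d(z-p_j), \tag{9}$$

with $\eta>0$, $d\ge1$ and $0\le p_j<1$. Put $P(z)=(z-1)Q(z)$. Define $L_*$ as before, with the open unit disc in place of the left half-plane.

**Theorem 5.** *The gradients in (9) tend to zero for all dimensions, all $L$-smooth potentials and all initial data if and only if $L<L_*$. They are then square summable. In particular, for $q_{t+1}=q_t-\eta\nabla V(q_{t-d})$ the exact condition is*

$$\eta L<2\sin\frac{\pi}{4d+2}.$$

*Proof.* See Appendix A. ∎

The Euler scheme used in [1], applied to a minimal CAL with step $h\le1/\theta$, has the form (9). Indeed, it replaces $s$ by $(z-1)/h$ in (2), and the nonzero roots of (2) lie in $[-\theta,0)$.

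## 4 Information overloading

An input can overload a law by making the potential too sharp. The next result describes what happens then, with no bound on the curvature.

**Theorem 6.** *Let $V$ be any $C^2$ potential, let $q$ be a bounded solution of a minimal CAL on $[0,\infty)$, and put $H=\nabla^2V(q)$. Either $g(t)\to0$, or $\int_0^\infty|\dot q|^2=\infty$ and*

$$\limsup_{T\to\infty}\frac{\int_0^T\dot q\cdot H\dot q}{\int_0^T|\dot q|^2}\ \le\ L_*\ \le\ \liminf_{T\to\infty}\Bigg(\frac{\int_0^T|H\dot q|^2}{\int_0^T|\dot q|^2}\Bigg)^{1/2}.$$

*Proof.* See Appendix A. ∎

Thus the mean and the root mean square of the curvature along the motion lie on opposite sides of $L_*$. This is a counterpart of the edge of stability observed for gradient descent [13] and analyzed through averaged curvature in [14].

An input can also overload a law by moving. If $L<L_*$ and $|\partial_tV|,|\partial_t\nabla V|\le\varepsilon\le1$ along the trajectory, then (5) bounds the long-run average of $|g|^2$ by $C\varepsilon$. Without such control, the threshold for convex potentials drops to

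$$L_\sharp=\frac{\mu\theta^2c^2}{\theta^2+c}\le\frac{16}{45}L_* .$$

The positive half of the next statement is the classical circle criterion.

**Proposition 3.** *Take a minimal CAL. If $L<L_\sharp$ and the potentials $V(\cdot,t)$ are convex and $L$-smooth with a common minimizer $z$, then $\int_0^\infty\big(V(q,t)-V(z,t)\big)dt<\infty$. If $L>L_\sharp$, there is a uniformly rotating $u(t)\in\mathbb R^2$ with $|u|^2<L$ such that the law with $V=\frac12(u(t)\cdot q)^2$ has an exponentially growing solution.*

*Proof.* The kernel $K$ is a convolution of exponentials, so it is nonnegative and $\|\bar K\|_1=Q'(0)/Q(0)^2=1/L_\sharp$. Put $G(t)=\int_0^tg$, with $g=0$ for $t<0$. Integrating (3) gives

$$q-z=b-G/Q(0)+\bar K*g+f_2,$$

with $b$ constant and $f_2\in L^2$. By cocoercivity, with norms in $L^2(0,T)$,

$$\frac{\|g\|^2}L\le\int_0^Tg\cdot(q-z)\le b\cdot G(T)-\frac{|G(T)|^2}{2Q(0)}+\frac{\|g\|^2}{L_\sharp}+\|g\|\,\|f_2\|.$$

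Thus $\|g\|$ and the middle integral are bounded in $T$. Convexity gives the first claim.

For the second, note that $\operatorname{Re}(-1/P(i\omega))\to1/L_\sharp$ as $\omega\to0$. Hence some $s$ with $\operatorname{Re}s>0$ satisfies $-P(s)=\varrho e^{i\alpha}$ and $\cos\alpha>\varrho/L>0$. Identify $\mathbb R^2$ with $\mathbb C$, and take

$$q=e^{st},\qquad u=\sqrt{\varrho/\cos\alpha}\;e^{i(\alpha+t\operatorname{Im}s)}.$$

Then $(u\cdot q)u=-P(s)q$. ∎

## 5 The case of visual features

Let $u_x$ be the patch of a still image at pixel $x$, and let $\sigma_x$ be the softmax of the filter responses $(q_i\cdot u_x)_i$. Writing $\langle\cdot\rangle$ for the average over pixels, the potential of [1] is

$$V=\frac k2|q|^2+\frac{\lambda_E}2|\langle\sigma_x\rangle|^2-\frac{\lambda_C}2\langle|\sigma_x|^2\rangle .$$

Let $\chi$ be the largest eigenvalue of $\langle u_xu_x^\top\rangle$.

**Proposition 4.** *For a minimal CAL with $0<k<L_*$, every solution is bounded, so Theorem 6 applies. If*

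$$k+\tfrac34(\lambda_E+\lambda_C)\chi<L_*,$$

*then the filters converge to a critical point from all Cauchy data.*

*Proof.* The vector $\nabla V-kq$ is bounded and $P+k$ is stable, so solutions are bounded.

Differentiate the softmax in a direction $a$ of its argument. Let $\bar a$ and $\operatorname{Var}a\le|a|^2/2$ be the mean and variance of $a$ under $\sigma$. Then $|\sigma'|\le|a|/2$ and $\sigma_i''=\sigma_i\big((a_i-\bar a)^2-\operatorname{Var}a\big)$. It follows that $|p\cdot\sigma''|\le|a|^2/2$ for every probability vector $p$.

A unit direction in the weights gives $\langle|a_x|^2\rangle\le\chi$. Therefore $\|\nabla^2V\|\le k+\frac34(\lambda_E+\lambda_C)\chi$. Since $V$ is analytic and coercive, Theorem 1 applies. ∎

Multiplying the image by a factor $\phi$, as the developmental plan of [1] does, multiplies $\chi$ by $\phi^2$. Proposition 4 therefore gives an explicit intensity below which no resets are needed.

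## 6 Conclusions

For well-damped gradient laws, a one-dimensional quadratic is the worst case for convergence among all smooth potentials in all dimensions. Minimality of the cognitive action places every stable fourth-order law in this class. At other orders it either excludes stability or fails to exclude cycles.

The convergence results concern critical points of the potential, and Proposition 1 concerns fixed endpoints. We do not claim convergence to a global minimum of $V$, or minimality of the action with a free right endpoint.

## Appendix A. Proofs of theorems

**Proof of Theorem 1.** By (2) and $0<c\le\theta^2/4$, a minimal CAL is well damped. Theorem 3, proved independently below, gives the equivalence, and Proposition 2 gives $g,\dot q\in L^2$. Since $Q(D)\dot q=-g$ with $Q$ stable, the vector $w=(\dot q,\ddot q,q^{(3)},g)$ tends to zero. Also $V_t$ has a limit $V_\infty$, because $g\cdot\dot q\in L^1$.

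For convergence of the weights we follow the Łojasiewicz method, as in [15]. Apply (5) starting at time $t$, where $Z\le C|w(t)|$, and let $T\to\infty$. Together with the stability of $Q$, this gives

$$J(t):=\int_t^\infty|w|^2\le C\big(|V_t-V_\infty|+|w(t)|^2\big).$$

By coercivity, the limit set of $q$ is a compact set of critical points on which $V=V_\infty$. Łojasiewicz's inequality states that near such a set an analytic $V$ satisfies $|V-V_\infty|^\alpha\le C|\nabla V|$ for some $\alpha\in[\frac12,1)$. Hence $J^\alpha\le C|w|$ for large $t$. While $J>0$, we obtain

$$-\frac d{dt}J^{1-\alpha}=(1-\alpha)\frac{|w|^2}{J^\alpha}\ge\frac{1-\alpha}{C}|w|.$$

If $J$ reaches zero, then $w$ vanishes from that time on. In both cases $\dot q\in L^1$, so $q$ converges. ∎

**Proof of Theorem 2.** If $r$ is odd, $P$ has leading coefficient $-a_{rr}<0$ and $P(0)=0$. Thus $P+\lambda$ has a positive zero for every $\lambda>0$. This proves part 1.

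*A resonant cycle.* We use a $1{:}2$ resonance, as in Cherry's Hamiltonian example [16]. Suppose that a real polynomial $P$ satisfies

$$|P(i)+4|<\delta,\qquad|P(2i)+4|<\delta,\qquad-3<\frac{\operatorname{Im}P(2i)}{\operatorname{Im}P(i)}<-1. \tag{10}$$

Write $P(i)=-\lambda_1+i\eta_1$ and $P(2i)=-\lambda_2+i\eta_2$. Put $b=\sqrt{-\eta_1/(2\eta_2)}<1$ and $\epsilon=-\eta_2b$, so that $|\epsilon|<\delta$. Fix a smooth compactly supported function $\psi$ on $\mathbb C^2=\mathbb R^4$ that equals one for $|z|\le2$, and set

$$V(z)=\frac{\lambda_1}2|z_1|^2+\frac{\lambda_2}2|z_2|^2+\epsilon\,\psi(z)\operatorname{Im}(\bar z_1^2z_2).$$

Fix $\delta$ to be a sufficiently small absolute constant. Then $3I\preceq\nabla^2V\preceq5I$. Along $q=(e^{it},be^{2it})$,

$$\nabla V=\big((\lambda_1-2i\epsilon b)e^{it},\ (\lambda_2b+i\epsilon)e^{2it}\big)=-P(D)q .$$

So $q$ is a periodic solution. It remains to obtain (10) together with $L_*\ge6$.

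*Part 3.* Take $\mu=1$, $\gamma=0$, $\nu=-5$ and exponent $\theta_0>0$. The symbol is $P_0=s(s+\theta_0)(s^2+\theta_0s+5)$, and $L_*>25/4$. We have

$$P_0(i)=-4-\theta_0^2+3i\theta_0,\qquad P_0(2i)=-4-4\theta_0^2-6i\theta_0.$$

Thus (10) holds for small $\theta_0$, which we now fix.

*Part 2.* For large $\theta$, let

$$B(s)=P_0(s)(1+2s/\theta)^{r-4}=\sum_{i=1}^rb_is^i,\qquad a_{ij}=\frac{b_ib_j}{B(-\theta)}.$$

Since $r$ is even, $B(-\theta)=P_0(-\theta)>0$, so the action is minimal. Its symbol is $P=P_0E_\theta$, where

$$E_\theta(s)=(1+2s/\theta)^{2r-8}\,\frac{P_0(-\theta-s)}{P_0(-\theta)} .$$

As $\theta\to\infty$, $E_\theta\to1$ locally uniformly, so (10) eventually holds. Factoring $P_0$ also shows that eventually $|E_\theta|\ge1/2$ on the closed right half-plane.

Suppose that $P(s_\theta)=-\lambda_\theta$, with $\operatorname{Re}s_\theta\ge0$ and $0<\lambda_\theta\le6$, along a sequence $\theta\to\infty$. The $s_\theta$ are bounded, and every limit point $(s,\lambda)$ satisfies $P_0(s)=-\lambda$. Because $P_0$ has limit $L_*>6$ and $P_0(s)/s$ is stable, this forces $s=\lambda=0$. Then $-\lambda_\theta/s_\theta=P(s_\theta)/s_\theta\to5\theta_0>0$, which contradicts $\operatorname{Re}s_\theta\ge0$. Hence $L_*\ge6$ for large $\theta$. ∎

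**Proof of Theorem 3.** Let $\varphi(\omega)$ be the continuous argument of $Q(i\omega)$ with $\varphi(0)=0$. It is strictly increasing, and there is a unique $\omega_0>0$ with $\varphi(\omega_0)=\pi/2$.

*The linear threshold.* For bounded $\lambda$, the zeros of $sQ_0(s)+\lambda e^{-\tau s}$ in the closed right half-plane stay bounded. For small $\lambda>0$ there are none, since the zero at the origin moves left. Hence

$$L_*=\min\{\lambda>0:\ P(i\omega)=-\lambda\text{ for some }\omega>0\}. \tag{11}$$

A quadratic factor of $Q_0$ has squared modulus $1+2bx+x^2$, where $x=\tau_j^2\omega^2$ and $b=2\zeta_j^2-1\in[0,1]$. Thus $|Q(i\omega)|^2=M(y)$ is a polynomial in $y=\omega^2$ with nonnegative coefficients. In particular $|P(i\omega)|$ increases, and (11) gives $P(i\omega_0)=-L_*$.

The potential $L_*q^2/2$ therefore has the solution $\cos\omega_0t$. This shows that $L<L_*$ is necessary.

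*The frequency inequality.* First let $\tau=0$ and $d=\deg Q\ge2$. Put

$$R(y)=\operatorname{Re}Q(i\omega)=|Q|\cos\varphi.$$

This polynomial has degree $\lfloor d/2\rfloor$. Since $\varphi$ increases from $0$ to $d\pi/2$, it has that many distinct positive zeros, given by $\varphi=\pi/2+j\pi$. So Lemma 2 applies, with $N=|P(i\omega)|^2$ and $N(y_0)=L_*^2$. We check (8) for $y>y_2$.

The phase derivative of a linear factor is decreasing. That of a quadratic factor is

$$\frac{2\zeta_j\tau_j(1+x)}{1+2bx+x^2},$$

which lies between $2\zeta_j\tau_j/(1+x)$ and twice this decreasing function. Hence $\varphi'(\omega)\le2\varphi'(\omega_0)$ for $\omega\ge\omega_0$. If $y>y_2$, it follows that

$$2\pi\le\varphi(\omega)-\varphi(\omega_0)\le2\varphi'(\omega_0)(\omega-\omega_0).$$

Since $y_0|R'(y_0)|=\frac12\omega_0|Q(i\omega_0)|\varphi'(\omega_0)$, the right side of (8) is

$$\tfrac12|Q(i\omega)|\,\varphi'(\omega_0)(\omega-\omega_0)\ge\tfrac\pi2|Q(i\omega)|\ge|R(y)| .$$

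Thus $|P|^2+\beta\operatorname{Re}Q\ge L_*^2$ on the imaginary axis. Dividing by $|Q|^2$ gives (4) with $\Lambda=L_*$.

For $\tau>0$, replace $e^{\tau s}$ by $(1+\tau s/m)^m$ and let $m\to\infty$. The convergence is locally uniform together with derivatives, and $\varphi'(\omega_0)>0$. Hence $\omega_0$, $L_*$ and $\beta$ converge to positive limits, and the inequality persists. Proposition 2 now gives sufficiency.

*Sharpness of the damping.* Let $0<\zeta<1/\sqrt2$, $b=1-2\zeta^2$ and $Q_0=(1+2\zeta s+s^2)^m$. Then

$$|P(i\omega)|^2=y(1-2by+y^2)^m,$$

whose critical points solve $(2m+1)y^2-2b(m+1)y+1=0$. For large $m$ they are a local maximum at $y=O(1/m)$ and a local minimum at $y=\omega_1^2$, where $\omega_1^2\to b$.

The value $\ell=|P(i\omega_1)|$ is exponentially small in $m$. Before the local maximum, $|Q_0(i\omega)|$ is bounded below uniformly in $m$. Therefore

$$\{\omega\ge0:|P(i\omega)|\le\ell\}=[0,\epsilon_m]\cup\{\omega_1\},\qquad\epsilon_m=O(\ell).$$

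Choose $\tau\in[0,2\pi/\omega_1)$ so that $P(i\omega_1)=+\ell$. On $[0,\epsilon_m]$ we have $\varphi=O(m\epsilon_m)<\pi/2$. Formula (11) remains valid for this law and gives $L_*>\ell$.

Now let $V'$ be the triangle wave of period four and mean zero that equals $-\ell q$ on $[-1,1]$. Then $V$ is $\ell$-smooth, and $\cos\omega_1t$ is a solution. ∎

**Proof of Theorem 4.** The history contributes $|f_i|\le C\bar K_i$, which lies in $L^2$. By Proposition 2, it suffices to prove (4) with $\Lambda=\pi/(2\tau)$ and $\beta=\pi/\tau^2$. Taking $Y=|\omega|X$ with $X$ distributed as $K_i$, this follows from

$$(\mathbb EY)^2+\pi\operatorname{Re}z\ge\frac{\pi^2}4|z|^2,\qquad z=\mathbb Ee^{iY}, \tag{12}$$

for integrable $Y\ge0$. As in the linear analysis of [9], we reduce to a two-point distribution.

Replacing $Y$ by $\arccos(\cos Y)$ preserves $\operatorname{Re}z$, does not increase $\mathbb EY$, and does not decrease $|z|$. So assume $0\le Y\le\pi$. The case $z=1$ is immediate. Otherwise write $z=1-p+pe^{ia}$, with $0<p\le1$ and $0<a\le\pi$, and put $b=1-\cos a$.

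Under the probability with density $(1-\cos Y)/(pb)$, the mean of $\cot(Y/2)$ is $\cot(a/2)$. At $t=\cot(Y/2)$, the function $h(t)=(1+t^2)\operatorname{arccot}t$ satisfies

$$h(t)=\frac{Y}{1-\cos Y},\qquad h''(t)=Y-\sin Y\ge0.$$

Jensen's inequality therefore gives $\mathbb EY\ge pa$.

Since $|z|^2=1-2p(1-p)b$, the left side of (12) minus the right side is at least

$$p^2\Big(a^2-\frac{\pi^2b}2\Big)+pb\Big(\frac{\pi^2}2-\pi\Big)+\Big(\pi-\frac{\pi^2}4\Big)\ \ge\ p^2\Big(a^2+\pi\cos a-\frac{\pi^2}4\Big).$$

Here we used $p^2\le p\le1$. The last bracket has derivative $2a-\pi\sin a$, so its minimum is at $a=\pi/2$, where it vanishes. This proves (12).

For sharpness, take $K=\delta_\tau$, $L=\pi/(2\tau)$, $V=Lq^2/2$ and $q=\cos Lt$. ∎

**Proof of Theorem 5.** For $z=e^{i\omega}$ with $0\le\omega\le\pi$, put $y=4\sin^2(\omega/2)$ and $\varphi=\omega/2+\arg Q(z)$. Since $|z-p|^2=(1-p)^2+py$, the polynomial $M(y)=|Q|^2$ has nonnegative coefficients, and $N=yM=|P|^2$. Also,

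$$\frac d{d\omega}\arg(z-p)=\frac{1-p\cos\omega}{|z-p|^2}=\frac12+\frac{1-p^2}{2|z-p|^2}.$$

Hence $\varphi$ is concave and increases from $0$ to $d\pi+\pi/2$.

Let $\varphi(\omega_0)=\pi/2$. Since $P=i|P|e^{i\varphi}$, the argument used for (11) gives $P(e^{i\omega_0})=-L_*$. Thus $\cos\omega_0t$ solves (9) for $V=L_*q^2/2$, which proves necessity. If all $p_j=0$, then $\omega_0=\pi/(2d+1)$, which gives the stated formula.

*The frequency inequality.* The function

$$R(y)=\operatorname{Re}\big(\tfrac{1+z}2Q(z)\big)=\cos(\omega/2)\,|Q|\cos\varphi$$

is a polynomial of degree $d+1$ with $d+1$ distinct zeros in $(0,4]$. For $y_2<y\le4$, concavity gives $\varphi'(\omega_0)(\omega-\omega_0)\ge2\pi$. The right side of (8) is then

$$|Q|\,\varphi'(\omega_0)\big(\sin\tfrac\omega2-\sin\tfrac{\omega_0}2\big)\ge\pi|Q|\cos\tfrac\omega2\ge|R(y)|.$$

So (7) holds on $[0,4]$, with

$$\beta=4L_*\tan\frac{\omega_0}2\cdot\frac{(\log|P|)'(\omega_0)}{\varphi'(\omega_0)}.$$

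The factor $z-1$ contributes $1/2$ both to $\tan(\omega/2)(\log|P|)'$ and to $\varphi'$. A factor $z-p$ contributes $p(1-\cos\omega)/|z-p|^2$ to the first and strictly more to the second. Hence $\beta<4L_*$. By enlarging $L$, we may assume $\beta/4\le L<L_*$.

*Summation.* Put $v_t=q_{t+1}-q_t$ for $t\ge0$ and $v_t=0$ for $t<0$. Define $g=-Q(\mathsf S)v$ on $\mathbb Z$, so that $g_t=\nabla V(q_t)$ for $t\ge0$. Write $\Delta g_t=g_{t+1}-g_t$, $\bar g_t=(g_t+g_{t+1})/2$ and

$$F_t=|\Delta g_t|^2-\beta\,\bar g_t\cdot v_t-L_*^2|v_t|^2 .$$

Fix $T$ and let $a=\beta/(2L_*)$. For $t>T$, replace $g_t$ by $\big(\frac{2-a}{2+a}\big)^{t-T}g_T$, and continue $v$ by the stable recursion $Q(\mathsf S)v=-g$. This leaves $v_t$ unchanged for $t\le T$. Parseval's identity and (7) give $\sum_tF_t\ge0$. Negative times contribute a constant $C$, and

$$\sum_{t\ge T}F_t\le\sum_{t\ge T}\big(|\Delta g_t|^2+a^2|\bar g_t|^2\big)=a|g_T|^2 .$$

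For $0\le t<T$ we use the interpolation inequality [17]

$$V(q_{t+1})-V(q_t)-\bar g_t\cdot v_t\le\frac{L^2|v_t|^2-|\Delta g_t|^2}{4L}.$$

It is the standard lower bound for convex functions with $2L$-Lipschitz gradient, applied to $V+\frac L2|\cdot|^2$. Its right side is nonnegative and $\beta\le4L$, so

$$F_t\le\beta\big(V(q_t)-V(q_{t+1})\big)-(L_*^2-L^2)|v_t|^2.$$

Summing, and using $V(q_T)-|g_T|^2/(2L_*)\ge\inf V$, we obtain

$$(L_*^2-L^2)\sum_{0\le t<T}|v_t|^2\le C+\beta\big(V(q_0)-\inf V\big).$$

Thus the original sequences $v$ and $g=-Q(\mathsf S)v$ are square summable. ∎

**Proof of Theorem 6.** Since $q$ is bounded, so are $V_t$, $g$ and $H$. The stability of $Q$ then bounds $\dot q$, $\ddot q$ and $q^{(3)}$. Put $I_j=\int_0^T|q^{(j)}|^2$. Use the notation in the proof of Proposition 2, where $f_1$ now decays exponentially.

If $I_1$ stays bounded, then $\dot g=H\dot q\in L^2$. By (6), $g\in L^2$ as well, so $g\to0$.

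Suppose instead that $I_1\to\infty$. Lemma 1 with $\Lambda=L_*$, together with $\int_0^Tg\cdot\dot q=O(1)$, gives

$$L_*^2I_1\le\int_0^T|H\dot q|^2+O(1).$$

This is the right inequality of the theorem.

For the left inequality, multiply the CAL by $\dot q$ and integrate by parts. This gives $I_2=\frac c2I_1+O(1)$. Multiplying by $\ddot q$ gives

$$\int_0^T\dot q\cdot H\dot q=\mu\big((\theta^2+c)I_2-I_3\big)+O(1).$$

Finally,

$$\int_0^T\big|q^{(3)}+\tfrac c2\dot q\big|^2=I_3-cI_2+\tfrac{c^2}4I_1+O(1).$$

Combining these three identities yields

$$\int_0^T\dot q\cdot H\dot q=L_*I_1-\mu\int_0^T\big|q^{(3)}+\tfrac c2\dot q\big|^2+O(1),$$

which proves the claim. ∎
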